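\documentclass[journal,draftcls,onecolumn,10pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\text{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\Large\bfseries The Maximizers of $h(X+\sqrt[\alpha]{\eta}N)$: Non-Discreteness at Low Noise for $\alpha<1/2$, and the Exact Number of Mass Points under a Peak Constraint for $\alpha=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In their study of additive noise channels~\cite{support}, Fahs and Abou-Faycal show that bounded capacity-achieving inputs are discrete under analyticity assumptions, which the stable noise $N\sim\mathcal{S}(\alpha;1)$ meets only when $\alpha\geq1$. In this report, we prove that discreteness fails for $0<\alpha<1/2$. Under a peak constraint $|X|\le A$ or a moment constraint $\E|X|^r\le A^r$, the maximizer of $h(X+\sqrt[\alpha]{\eta}N)$ has a positive analytic density on a set whose probability tends to one as $A/\sqrt[\alpha]{\eta}\to\infty$. For $1/2<\alpha<1$, fixed $\eta$ and a peak constraint, its support has at least $A^{2\alpha/(2\alpha-1)-o(1)}$ points; we do not decide whether it is finite. For Cauchy noise and a peak constraint, we find that the number of mass points at every $A>0$ is exactly
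\begin{equation*}
\left\lceil \frac{A^2}{4\eta^2}+e^{C}\right\rceil,
\end{equation*}
where $C$ is the capacity in nats.
\end{abstract}

\section{Main Results}

Let $N\sim\mathcal{S}(\alpha;1)$, $0<\alpha<2$, be the Random Variable (RV) with characteristic function $e^{-|\xi|^\alpha}$, and let $Y=X+\sqrt[\alpha]{\eta}N$ with $X$ independent of $N$. By~\cite{source}, the entropy $h(Y)$ is finite, and differentiable in $\eta>0$, whenever $\E\ln(1+|X|)<\infty$. The mutual information is $h(Y)-h(\sqrt[\alpha]{\eta}N)$, so finding the capacity $C$ amounts to maximizing this entropy. We do so under either one of the constraints
\begin{equation*}
\text{(P)}\quad |X|\le A,\qquad\qquad \text{(M)}\quad \E|X|^r\le A^r,\ \text{ for a given } r>0.
\end{equation*}
A maximizer $X^*$ exists~\cite{support}. Its law is unique, and hence symmetric, since entropy is strictly concave and $e^{-|\xi|^\alpha}$ has no zeros. Up to scaling, it depends on $A$ and $\eta$ only through $A/\sqrt[\alpha]{\eta}$.

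\begin{theorem}
\label{th:cont}
Let $0<\alpha<1/2$ and $\eta=1$.
\begin{enumerate}
\item Under (P), there is an $L=L(\alpha)$ such that for all $A>L$ the law of $X^*$, restricted to $(-A+L,A-L)$, has a positive real-analytic density. This interval has probability $1-O(1/A)$.
\item Under (M), for each $B\geq1$ there is an $L=L(\alpha,r,B)$ such that for all $A>L$ the law of $X^*$, restricted to $\{L<|x|<BA\}$, has a positive real-analytic density. This set has probability at least $1-B^{-r}-O(1/A)$.
\end{enumerate}
In particular, no discrete input achieves capacity when $A>L$.
\end{theorem}

\begin{theorem}
\label{th:low}
Let $1/2\le\alpha<1$ and $\eta=1$, and let $\kappa>0$ satisfy $(2\alpha-1)\kappa<1$. Under (P), there is an $L=L(\alpha,\kappa)$ such that $[x-1,x+1]$ contains at least $(A-|x|)^\kappa$ points of the support of $X^*$ whenever $|x|\le A-L$. Hence, as $A\to\infty$, the size of the support (possibly infinite) is at least $A^{2\alpha/(2\alpha-1)-o(1)}$ if $\alpha>1/2$, and exceeds every power of $A$ if $\alpha=1/2$.
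\end{theorem}

\begin{theorem}
\label{th:cauchy}
Let $\alpha=1$. Under (P), for all $A,\eta>0$, the RV $X^*$ is discrete and its number of mass points is
\begin{equation}
\label{count}
n=\left\lceil \frac{A^2}{4\eta^2}+e^{C}\right\rceil .
\end{equation}
Moreover, for fixed $\eta$:
\begin{enumerate}
\item As $A$ grows, $n$ increases from $2$ in steps of one. When $n$ is even, the next point appears at the origin. When $n$ is odd, the point at the origin splits in two.
\item As $A\to\infty$, $n=A^2/(4\eta^2)+O(A)$. If $x_1,\dots,x_n$ are the mass points, then $\frac1n\sum_k\delta_{x_k/A}$ converges weakly to the triangular law $(1-|t|)\,dt$ on $[-1,1]$.
\end{enumerate}
\end{theorem}

The discreteness theorems of Smith~\cite{smith}, Tchamkerten~\cite{tcham} and Fahs and Abou-Faycal~\cite{support} rest on an analytic extension of the noise Probability Density Function (PDF). For $\alpha<1$ the stable PDF is infinitely differentiable and fails to be analytic at the origin only. Theorem~\ref{th:cont} shows that this is enough to reverse the conclusion. The classical continuous optimal inputs come from a cost that is matched to the noise, such as the logarithmic cost for Cauchy noise~\cite{cauchylog}. No matching is involved here.

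The number of mass points has been studied mostly for Gaussian noise. It was placed between the orders $A$ and $A^2$ in~\cite{dytso}, and the order $A^{4/3}$ was derived heuristically in~\cite{abbott}. Recent preprints give a lower bound of that order~\cite{firdaus}, asymptotics~\cite{heat,transitions}, and results on how the support changes with $A$~\cite{evolution,transitions}. For Cauchy noise there are capacity bounds under a power constraint~\cite{pang}, but we know of no earlier count of mass points for any $\alpha<2$.

The exponent $2\alpha/(2\alpha-1)$ equals $4/3$ at $\alpha=2$, equals $2$ at $\alpha=1$ and diverges at $\alpha=1/2$. This suggests that $1/2$ is the exact threshold for discreteness. We do not prove this: finiteness of the support for $1/2\le\alpha<1$ remains open.

Section~\ref{sec:small} adapts the local energy method for free boundary problems~\cite{ads} to a nonlocal operator of infinite order. Its last step, from a locally flat output to many support points, has a Gaussian counterpart in~\cite{firdaus}. Section~\ref{sec:cauchy} is independent of Section~\ref{sec:small}. It counts the zeros of the optimality condition, as in~\cite{dytso}, and follows them as $A$ varies, as in~\cite{evolution}.

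\section{Proof of Theorems~\ref{th:cont} and~\ref{th:low}}
\label{sec:small}

We will show that the slack in the optimality condition decays as one moves into the bulk of the input, and that its $k$-th reduction by a factor $e$ takes a distance of at most $k^{1-1/\alpha+o(1)}$. These distances have a finite sum when $\alpha<1/2$.

In this section $0<\alpha<1$, $\eta=1$, $p$ is the PDF of $N$, and
\begin{equation*}
W(x)=(1+x^2)^{-\frac{1+\alpha}{2}},\qquad \beta=\frac{\alpha}{1-\alpha}.
\end{equation*}
We recall that $p$ is even, positive and continuous, and that $p(y)=\sum_{j\geq1}c_jy^{-j\alpha-1}$ for all $y>0$, with $c_1>0$~\cite[Sec.~XVII.6]{feller}. Thus $p/W$ is bounded above and away from zero, and $p$ extends holomorphically to $\Re y>0$, where it is $O(|y|^{-1-\alpha})$ for $|y|\geq1$. The letter $K$ denotes positive constants that may change from line to line. They may depend on the fixed parameters $\alpha,r,B$ and $s,\gamma,\rho$ (chosen below), and on nothing else.

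\subsection{The optimality condition}

Let $q^*$ be the PDF of $Y^*=X^*+N$. The Karush-Kuhn-Tucker conditions~\cite{smith},~\cite[Sec.~IV]{support} state that, for some $\nu\geq0$,
\begin{equation}
\label{kkt}
h(Y^*)+\nu\left(|x|^r-A^r\right)+(p*\ln q^*)(x)\geq0
\end{equation}
for all admissible $x$, with equality on the support of $X^*$. Under (P), $\nu=0$ and $x$ is admissible if $|x|\le A$. Under (M), every $x$ is admissible. For $A\geq1$ we have
\begin{equation}
\label{nubound}
h(Y^*)\geq\ln A,\qquad \nu A^r\le K.
\end{equation}
Indeed, let $X'$ be uniform on $[-A/2,A/2]$. Then $\E(p*\ln q^*)(X')\le-h(X'+N)\le-\ln A$, so averaging~(\ref{kkt}) over $X'$ gives $\nu A^r(1-2^{-r})\le h(Y^*)-\ln A$. On the other hand, comparing with the PDF $\frac1{2A}(1+|y|/A)^{-2}$ gives $h(Y^*)\le\ln2A+2\E\ln(1+|Y^*|/A)\le\ln A+K$.

For $L\geq1$, we call a point $x_0$ \emph{$L$-interior} if $|x_0|\le A-L$ under (P), and if $A\geq L$ and $L\le|x_0|\le BA$ under (M). We move such a point to the origin and normalize. Let $\mu$ be $\Theta$ times the law of $X^*-x_0$, where $\Theta=\exp\left(h(Y^*)+\nu(|x_0|^r-A^r)\right)$, and let
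\begin{equation*}
q=p*\mu,\qquad u=\ln q,\qquad c(x)=\nu\left(|x+x_0|^r-|x_0|^r\right),\qquad v=p*u+c.
\end{equation*}
Condition~(\ref{kkt}) implies that
\begin{equation}
\label{slack}
v\geq0\ \text{ on }[-L,L],\qquad v=0\ \text{ on the support of }\mu.
\end{equation}
Under (P), $c=0$. Under (M), $c$ extends holomorphically to $|z|<L$ as $\nu|x_0|^r\left((1+z/x_0)^r-1\right)$. In both cases, (\ref{nubound}) shows that $\Theta\geq A/K$, that $c\geq-K$ on $\Reals$, and that $c\to0$ uniformly on compact subsets of $\mathbb{C}$ as $L\to\infty$.

\subsection{Four lemmas}

Write $\hat w(\xi)=\int w(x)e^{-i\xi x}dx$. Let $\HH$ be the space of functions $w\in L^2$ with $e^{|\xi|^\alpha}\hat w\in L^2$, and let $Dw$ be the function with Fourier transform $e^{|\xi|^\alpha}\hat w$. Then $w=p*Dw$, so that $w$ is continuous and
\begin{equation}
\label{basic}
\|w\|_2\le\|Dw\|_2,\qquad \|w\|_\infty\le\|p\|_2\|Dw\|_2,\qquad \int w\,d\mu=\int q\,Dw\,dx.
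\end{equation}
For a compact interval $I$, let $\Omega(I,\ell)=\{z\in\mathbb{C}:\operatorname{dist}(z,I)\le\ell\}$ and $I^\ell=\Omega(I,\ell)\cap\Reals$. A function is holomorphic on a compact set if it is so on a neighbourhood of that set.

Fix $s$ with $0<s<1/\alpha-1$, that is $s\beta<1$, and then $\gamma\in(\alpha,1)$ with $s<1/\alpha-1/\gamma$. Since $\gamma<1$, there is a PDF $\rho$ supported in $[-1,1]$ with $|\hat\rho(\theta)|\le Ke^{-|\theta|^\gamma}$ (a Gevrey bump function, see~\cite[Th.~1.3.5]{hormander}). Let $\rho_\ell(x)=\ell^{-1}\rho(x/\ell)$, and define the cutoffs
\begin{equation*}
\phi_{I,\ell}=\one_I*\rho_\ell,\qquad \varphi=\phi_{[-\frac12,\frac12],\frac14}.
\end{equation*}
The function $\varphi$ is supported in $[-1,1]$, equals $1$ near $0$, and its integer translates sum to $1$. The translates of the functions $\rho_\ell$ belong to $\HH$, so the functions of $\HH$ supported in an open interval determine a measure on that interval. Finally, we measure flatness near a point $x$ by
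\begin{align*}
\Phi(x)&=|u(x)|+\sup_{|z-x|\le1}|c(z)|+\int\big(|u(y)|+|q(y)-1|\big)W(y-x)\,dy,\\
\Psi(x)&=\big\|D\big(\varphi(\cdot-x)\,v\big)\big\|_2,
\end{align*}
with $\Psi(x)=\infty$ if $\varphi(\cdot-x)v\notin\HH$. The four lemmas are stated first and then proven in order.

\begin{lemma}
\label{lem:local}
Let $0<\ell\le1$. Suppose that $\int|g|W<\infty$ and that the restriction of $g$ to $I^{2\ell}$ extends holomorphically to $\Omega(I,2\ell)$. Then there is a unique holomorphic function on $\Omega(I,\ell)$, which we denote by $Dg$, such that $\int g\,Dw=\int w\,Dg$ for all $w\in\HH$ supported in $I^\ell$. For $x\in I$ and $|z-x|\le\ell$,
\begin{equation}
\label{localbound}
|Dg(z)|\le e^{K\ell^{-\beta}}\left(\sup_{|\zeta-x|\le2\ell}|g(\zeta)|+\int|g(y)|W(y-x)\,dy\right).
\end{equation}
Moreover, $D1=1$.
\end{lemma}

\begin{lemma}
\label{lem:comm}
Let $\phi=\phi_{I,\ell}$ with $0<\ell\le1$, and let $\omega\geq1$ be such that $\delta=\ell^{-\gamma}\omega^{\alpha-\gamma}\le1/2$. If $w\in\HH$, then $\phi w\in\HH$ and
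\begin{equation*}
\|D(\phi w)-\phi\,Dw\|_2\le K\delta\,\|Dw\|_2+K\ell^{-\alpha}e^{2\omega^\alpha}\|w\|_2.
\end{equation*}
\end{lemma}

\begin{lemma}
\label{lem:flat}
For each fixed integer $\Lambda\geq0$, the quantities $\sup_{|x|\le\Lambda}\Phi(x)$ and $\sum_{|j|\le\Lambda}\Psi(j)$ tend to $0$ as $L\to\infty$, uniformly in $A$ and in the $L$-interior point $x_0$.
\end{lemma}

\begin{lemma}
\label{lem:decay}
There are an integer $m$ and an $\epsilon>0$, depending only on $\alpha,s,\gamma,\rho$, with the following property. Let $\Lambda$ be a positive integer and let $x_0$ be $(\Lambda+2)$-interior, with $\sup_{|x|\le\Lambda}\Phi(x)\le\epsilon$ and $\sum_{|j|\le\Lambda}\Psi(j)\le\epsilon$. Then for every $k\geq m$ such that $12\sum_{j=1}^kj^{-s}\le\Lambda$, we have $\Psi(0)\le Ke^{-k/2}$ and
\begin{equation}
\label{lowermu}
\int w\,d\mu\geq\frac12\int w\,dx-2e^{-k/2}\|Dw\|_2
\end{equation}
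for all non-negative $w\in\HH$ supported in $[-1,1]$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:local}]
With principal branches, the series
\begin{equation*}
G(z)=\frac1{2\pi}\sum_{j\geq0}\frac{\Gamma(j\alpha+1)}{j!}(-iz)^{-j\alpha-1}
\end{equation*}
is holomorphic off the ray $-i[0,\infty)$. For $\Im z>0$ it equals $\frac1{2\pi}\int_0^\infty e^{\xi^\alpha+iz\xi}d\xi$. Since $\xi^\alpha-\ell\xi/2\le K\ell^{-\beta}$, we have $G(i\ell)\le e^{K\ell^{-\beta}}$. The terms $j=0$ cancel in $G(z)+G(-z)$. Hence, for $|z|\geq\ell$ and wherever the left-hand sides are defined,
\begin{equation}
\label{Gbound}
|G(z)|\le e^{K\ell^{-\beta}},\qquad |G(z)+G(-z)|\le 2e^{K\ell^{-\beta}}\left(\ell/|z|\right)^{1+\alpha}.
\end{equation}

Let $w\in\HH$ be supported in $I^\ell$. Splitting into positive and negative frequencies gives $Dw=w_++w_-$, where
\begin{equation*}
w_\pm(\zeta)=\int G\big(\pm(\zeta-x)\big)w(x)\,dx,\qquad \pm\Im\zeta>0,
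\end{equation*}
belong to the Hardy spaces $H^2$ of the two half-planes. These formulas remain valid for real $\zeta\notin I^\ell$. In particular $Dw(y)=O(|y|^{-1-\alpha})$ at infinity, so $Dw$ and $g\,Dw$ are integrable.

Let $\Gamma_+$ and $\Gamma_-$ be the upper and lower halves of the boundary of $\Omega(I,2\ell)$, oriented from left to right. By Cauchy's theorem, $\int_{I^{2\ell}}gw_\pm=\int_{\Gamma_\pm}gw_\pm$. Fubini's theorem then gives $\int g\,Dw=\int w\,Dg$ with
\begin{align*}
Dg(z)={}&\int_{\Reals\setminus I^{2\ell}}g(y)\big[G(y-z)+G(z-y)\big]dy\\
&+\int_{\Gamma_+}g(\zeta)G(\zeta-z)\,d\zeta+\int_{\Gamma_-}g(\zeta)G(z-\zeta)\,d\zeta.
\end{align*}
This function is holomorphic in the interior of $\Omega(I,2\ell)$, because no argument of $G$ meets the cut. It is unique because the test functions determine it on $I^\ell$. If $x\in I$ and $|z-x|\le\ell$, Cauchy's theorem allows us to replace $I$ by $\{x\}$ in the formula, and~(\ref{localbound}) follows from~(\ref{Gbound}). Finally, $w=p*Dw$ gives $\int Dw=\int w$, that is $D1=1$.
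\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:comm}]
Whatever the length of $I$, we have $|\hat\phi(\theta)|\le K|\theta|^{-1}e^{-|\ell\theta|^\gamma}$. By Minkowski's inequality,
\begin{equation}
\label{mink}
\Big\|e^{|\xi|^\alpha}\widehat{\phi w}-\widehat{\phi\,Dw}\Big\|_2\le\frac1{2\pi}\int|\hat\phi(\theta)|\,\Big\|\big(e^{|\xi+\theta|^\alpha}-e^{|\xi|^\alpha}\big)\hat w(\xi)\Big\|_{L^2(d\xi)}d\theta.
\end{equation}
The difference of exponentials is at most $de^de^{|\xi|^\alpha}$ in absolute value, where
\begin{equation*}
d=\big||\xi+\theta|^\alpha-|\xi|^\alpha\big|\le\min\left\{|\theta|^\alpha,|\theta||\xi|^{\alpha-1}\right\}\le|\theta|^\gamma|\xi|^{\alpha-\gamma}.
\end{equation*}
When $|\xi|\geq\omega$ we use $d\le\delta|\ell\theta|^\gamma$. When $|\xi|<\omega$ we use $d\le|\theta|^\alpha\le\omega^\alpha+\delta|\ell\theta|^\gamma$. Together these give
\begin{equation*}
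\big|e^{|\xi+\theta|^\alpha}-e^{|\xi|^\alpha}\big|\le\left(\delta|\ell\theta|^\gamma e^{|\xi|^\alpha}+|\theta|^\alpha e^{2\omega^\alpha}\right)e^{|\ell\theta|^\gamma/2}.
\end{equation*}
Inserting this in~(\ref{mink}) and integrating in $\theta$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:flat}]
\emph{Compactness.} If $x$ is in the support of $\mu$, then $(p*u)(x)=-c(x)\le K$, while $q(x+y)\geq\mu([x-1,x+1])W(y)/K$ for all $y$. Taking logarithms and integrating against $p$, we find that
\begin{equation}
\label{mass}
\mu(J)\le K\quad\text{for every interval $J$ of length one.}
\end{equation}
Hence $q\le K$. Since $p$ is comparable to $W$, we also have $|u(x)-u(y)|\le K\ln(2+|x-y|)$, and so $|u-p*u|\le K$. By~(\ref{slack}), $u\geq-c-K$ on $[-L,L]$. In particular $|u(0)|\le K$, and $|u(y)|\le K\ln(2+|y|)$ on $\Reals$.

Consider any sequence of problems with $L\to\infty$. Along a subsequence, $\mu$ converges vaguely to a measure $\bar\mu$. By the bounds above, $q$, $u$ and $v$ converge locally uniformly to $\bar q=p*\bar\mu$, $\bar u=\ln\bar q$ and $\bar v=p*\bar u$. The function $\bar u$ is bounded, $\bar v\geq0$ on $\Reals$, and $\bar v=0$ on the support of $\bar\mu$.

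\emph{The limit $\bar u$ is zero.} Let $\sigma=\bar\mu-dx$, $g=p*\sigma=e^{\bar u}-1$ and $\chi(x)=W(x/T)$, where $T$ is large. Then
\begin{equation}
\label{liou}
\int\bar u\cdot\big(p*(\chi\sigma)\big)\,dx=\int\chi\bar v\,d\sigma=-\int\chi\bar v\,dx\le0.
\end{equation}
Let $\Pi(y)$ be the multiple of $|y|^{-1-\alpha}$ for which $\int(e^{i\xi y}-1)\Pi(y)dy=-|\xi|^\alpha$, and let $\Delta_y\chi(x)=\chi(x+y)-\chi(x)$. We claim that
\begin{equation}
\label{expand}
p*(\chi\sigma)(x)=\sum_{j\geq0}\frac1{j!}\int_{\Reals^j}\Delta_{y_1}\cdots\Delta_{y_j}\chi(x)\;g(x+y_1+\dots+y_j)\prod_{l=1}^j\Pi(y_l)\,dy_l,
\end{equation}
the term $j=0$ being $\chi g$. Since $\alpha<1$, the function $\Pi_\theta(y)=(e^{i\theta y}-1)\Pi(y)$ is integrable, with norm $K|\theta|^\alpha$. Comparing Fourier transforms gives $e^{i\theta y}p(y)=\sum_j(\Pi_\theta^{*j}*p)(y)/j!$, which yields~(\ref{expand}) with $e^{i\theta x}$ in place of $\chi$. We then integrate against $\hat\chi(\theta)$. The interchanges are justified because $p*|\sigma|$ is bounded and $\hat\chi$ decays exponentially.

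Cauchy's estimates give $|W^{(l)}|\le K^{l+1}l!\,W$, and we have $W(x+y)\le e^{|y|}W(x)$. We bound the differences with $|y_l|\le T$ by derivatives and expand the others. For $j\geq1$ this gives
\begin{equation*}
|\Delta_{y_1}\cdots\Delta_{y_j}\chi(x)|\le K^jj!\prod_{l=1}^j\min\left\{1,\frac{|y_l|}{T}\right\}\sum_{S\subset\{1,\dots,j\}}\chi\Big(x+\sum_{l\in S}y_l\Big).
\end{equation*}
Let $V(y)=\min\{1,|y|/T\}\Pi(y)$. By scaling from $T=1$, $\int V\le KT^{-\alpha}$ and $V*\chi\le KT^{-\alpha}\chi$. By the Cauchy-Schwarz inequality, convolution with $V$ therefore has norm at most $KT^{-\alpha}$ on $L^2(\chi\,dx)$, whose norm we denote by $\|\cdot\|_\chi$. The contribution of a pair $(j,S)$ to the left-hand side of~(\ref{liou}) is bounded by
\begin{equation*}
K^j\int\chi\cdot\big(V^{*|S|}*|\bar u|\big)\big(V^{*(j-|S|)}*|g|\big)\,dx\le(KT^{-\alpha})^j\|\bar u\|_\chi\|g\|_\chi.
\end{equation*}
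Summing over $S$ and $j\geq1$, we obtain $\int\chi\bar ug\le KT^{-\alpha}\|\bar u\|_\chi\|g\|_\chi$ for large $T$. Since $\bar u$ is bounded, $\bar ug\geq(\bar u^2+g^2)/K$. Taking $T$ large enough forces $\bar u=0$.

\emph{Conclusion.} The sequence was arbitrary, so $u\to0$ locally uniformly as $L\to\infty$. The claim on $\Phi$ follows by dominated convergence. We next treat $\Psi(0)$, the other integers being identical. Write
\begin{equation*}
v=p*\left(u\one_{[-4,4]}\right)+H,\qquad H=p*\left(u\one_{\Reals\setminus[-4,4]}\right)+c.
\end{equation*}
The first term is in $\HH$, and $D$ maps it to $u\one_{[-4,4]}$, which tends to $0$ in $L^2$. By Lemma~\ref{lem:comm}, its contribution to $\Psi(0)$ tends to $0$. By the holomorphic extension of $p$, the function $H$ is holomorphic on $|z|<3$, and its supremum $H_0$ there tends to $0$. The decay of $\hat\varphi$ gives $\|\varphi^{(l)}\|_\infty\le K^{l+1}l!^{1/\gamma}$. Leibniz's rule and Cauchy's estimates then give $\|(\varphi H)^{(l)}\|_1\le K^{l+1}l!^{1/\gamma}H_0$. Optimizing over $l$ yields $|\widehat{\varphi H}(\xi)|\le KH_0e^{-|\xi|^\gamma/K}$. As $\gamma>\alpha$, we conclude that $\|D(\varphi H)\|_2\le KH_0\to0$.
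\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:decay}]
We choose first $m$ large and then $\epsilon$ small. Constants that also depend on $m$ are written $K_m$. None of the constants depends on $\Lambda$. We only consider indices $k\geq m$ with $12\sum_{j\le k}j^{-s}\le\Lambda$.

\emph{Definitions.} Let $\ell_k=k^{-s}$, where $m$ is so large that $\ell_m\le1/4$. Let $\lambda_m=\Lambda$, $\lambda_{k+1}=\lambda_k-6\ell_k$, $I_k=[-\lambda_k,\lambda_k]$ and $\phi_k=\phi_{I_k,\ell_k}$. Then $I_{k+1}\supset[-1,1]$, $\phi_k=1$ on $I_{k+1}^{5\ell_k}$, and $\phi_{k+1}$ is supported in $I_{k+1}^{\ell_k}$. Set
\begin{equation*}
w_k=\phi_kv\geq0,\qquad u_k=Dw_k,\qquad E_k=\|u_k\|_2^2+\|w_k\|_1.
\end{equation*}
We have $w_m=\phi_m\sum_{|j|\le\Lambda}\varphi(\cdot-j)v$ and $w_{k+1}=\phi_{k+1}w_k$. By Lemma~\ref{lem:comm}, all these functions are in $\HH$, and $E_m\le K_m\epsilon$.

Let $\Omega_k=\Omega(I_{k+1},2\ell_k)$ and $J_k=\Omega_k\cap\Reals$. These sets decrease with $k$. The function $p*u-w_k$ equals $-c$ on $I_{k+1}^{4\ell_k}$. Lemma~\ref{lem:local} with $\ell=2\ell_k$ thus defines a holomorphic function
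\begin{equation*}
t_k=D(p*u-w_k)\quad\text{on }\Omega_k.
\end{equation*}
For a test function $w$, Fubini's theorem gives $\int(p*u)Dw=\int uw$, since $u$ grows logarithmically and $Dw(y)=O(|y|^{-1-\alpha})$. Parseval's identity gives $\int w_kDw=\int u_kw$. Therefore $t_k=u-u_k$ almost everywhere on $J_k$.

Let $g_k$ equal $e^{t_k}$ on $J_k$ and $q$ elsewhere, and let $f_k=Dg_k$ on $I_{k+1}^{\ell_k}$, again by Lemma~\ref{lem:local}. We prove by induction that
\begin{equation}
\label{induct}
E_k\le e^{-k},\qquad |t_k|\le\tfrac12\ \text{ on }\Omega_k,\qquad |f_k-1|\le\tfrac12\ \text{ on }I_{k+1}^{\ell_k}.
\end{equation}
Note that $|u|\le\epsilon\le1/2$ on $J_k$. Whenever $|t_k|\le1/2$, the mean value theorem therefore gives $q-g_k=b_ku_k$, with $1/2\le b_k\le2$ on $J_k$ and $b_k=0$ elsewhere. By~(\ref{basic}), we then have
\begin{equation}
\label{weak}
\int w\,d\mu=\int wf_k\,dx+\int b_ku_k\,Dw\,dx
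\end{equation}
for all $w\in\HH$ supported in $I_{k+1}^{\ell_k}$.

\emph{The case $k=m$.} We have $w_m\le p*|u|+\epsilon$ and $p*W\le KW$. Hence~(\ref{localbound}) and the hypothesis on $\Phi$ give $|t_m|\le K_m\epsilon$. It follows that $|g_m-1|\le|q-1|+K_m\epsilon$, and~(\ref{localbound}) gives $|f_m-1|=|D(g_m-1)|\le K_m\epsilon$. We choose $\epsilon$ so that $E_m\le e^{-m}$, $|t_m|\le1/4$ and $|f_m-1|\le1/4$.

\emph{The bound on $E_{k+1}$.} Assume~(\ref{induct}) up to the index $k$, and write $u_{k+1}=\phi_{k+1}u_k+R_k$. By~(\ref{basic}),
\begin{equation*}
\|w_k\|_2^2\le\|w_k\|_\infty\|w_k\|_1\le Ke^{-3k/2}.
\end{equation*}
We apply Lemma~\ref{lem:comm} with $\ell=\ell_{k+1}$ and $\omega^\alpha=k/10$. Then $\delta\le Kk^{s\gamma+1-\gamma/\alpha}$, which tends to $0$ by the choice of $\gamma$. Hence, if $m$ is large,
\begin{equation*}
\|R_k\|_2\le K\delta e^{-k/2}+Kk^{s\alpha}e^{k/5-3k/4}\le\tfrac1{25}e^{-k/2}.
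\end{equation*}
Now take $w=w_{k+1}$ in~(\ref{weak}). The left-hand side is zero by~(\ref{slack}). Since $w_{k+1}\geq0$ and $\phi_{k+1}$ is supported in $J_k$, we get
\begin{equation}
\label{cacc}
\frac12\|w_{k+1}\|_1+\frac12\int\phi_{k+1}u_k^2\,dx\le2\|u_k\|_2\|R_k\|_2.
\end{equation}
Consequently,
\begin{align}
E_{k+1}&\le\|w_{k+1}\|_1+2\int\phi_{k+1}u_k^2\,dx+2\|R_k\|_2^2\label{e1}\\
&\le8\|u_k\|_2\|R_k\|_2+2\|R_k\|_2^2\label{e2}\\
&\le\left(\tfrac8{25}+\tfrac2{625}\right)e^{-k}\le e^{-k-1},\nonumber
\end{align}
where~(\ref{e1}) uses $0\le\phi_{k+1}\le1$ and~(\ref{e2}) is due to~(\ref{cacc}).

\emph{The bounds on $t_{k+1}$ and $f_{k+1}$.} Let $m<j\le k+1$. On $\Omega_j$ we have $t_j-t_{j-1}=D(w_{j-1}-w_j)$. The function $w_{j-1}-w_j$ vanishes on $I_{j+1}^{4\ell_j}$ and has $L^1$ norm at most $e^{-j+1}$. By~(\ref{localbound}),
\begin{equation*}
|t_j-t_{j-1}|\le e^{Kj^{s\beta}-j}\quad\text{on }\Omega_j.
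\end{equation*}
As $s\beta<1$, the sum of these bounds over $j>m$ is at most $1/4$ if $m$ is large. Thus $|t_{k+1}|\le1/2$ on $\Omega_{k+1}$. Next, $|g_j-g_{j-1}|\le2|t_j-t_{j-1}|$ on $\Omega_j$, and $\|g_j-g_{j-1}\|_2\le2\|u_j\|_2+2\|u_{j-1}\|_2\le Ke^{-j/2}$. A second use of~(\ref{localbound}) gives
\begin{equation*}
|f_j-f_{j-1}|\le e^{Kj^{s\beta}-j/2}\quad\text{on }I_{j+1}^{\ell_j}.
\end{equation*}
The sum over $j>m$ is again at most $1/4$ if $m$ is large. This completes the induction.

Finally, $\varphi v=\varphi w_k$, so Lemma~\ref{lem:comm} gives $\Psi(0)\le K\|u_k\|_2\le Ke^{-k/2}$. Inequality~(\ref{lowermu}) follows from~(\ref{induct}) and~(\ref{weak}).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:cont}}

Since $\alpha<1/2$, we may choose $s>1$. Fix an integer $\Lambda\geq12\sum_{j\geq1}j^{-s}$. By Lemma~\ref{lem:flat}, there is an $L\geq\Lambda+2$ such that the hypotheses of Lemma~\ref{lem:decay} hold at every $L$-interior point $x_0$. Every $k\geq m$ is then allowed. Letting $k\to\infty$, we find that $v=0$ near $0$ and that $\mu\geq\frac12dx$ on $(-1,1)$.

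Thus $p*u=-c$ is analytic near $0$. By Lemma~\ref{lem:local}, so is $u=D(p*u)$, and hence so is $q=e^u$. By~(\ref{basic}) and Lemma~\ref{lem:local}, $\int w\,d\mu=\int w\,Dq\,dx$ for all $w\in\HH$ supported close enough to $0$. So $\mu$ has the analytic density $Dq\geq1/2$ near $0$. In other words, $X^*$ has a positive analytic density near every $L$-interior point.

By~(\ref{mass}) and $\Theta\geq A/K$, each interval of length one has probability at most $K/A$. Under (M) we also have $\Pr(|X^*|\geq BA)\le B^{-r}$. The stated probabilities follow.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:low}}

Here $s<1/\alpha-1\le1$, and we take $s$ so close to $1/\alpha-1$ that $\alpha(1-s)\kappa<1$. For large $\Lambda$, Lemma~\ref{lem:decay} allows the index
\begin{equation*}
k(\Lambda)=\left\lfloor\big((1-s)\Lambda/12\big)^{\frac1{1-s}}\right\rfloor.
\end{equation*}
Under (P), a change of $x_0$ only translates $\Phi$ and $\Psi$. We therefore regard them as functions of the point $x\in[-A,A]$, and call $d=A-|x|$ its depth.

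Choose an integer $\Lambda_0$ such that, for all $\Lambda\geq\Lambda_0$, we have $k(\Lambda)\geq m$ and the bound $Ke^{-k(\Lambda)/2}$ of Lemma~\ref{lem:decay} is at most $\epsilon/(4\Lambda+1)$. By Lemma~\ref{lem:flat}, there is an $L_0$ such that $\Phi\le\epsilon$ and $\Psi\le\epsilon/(2\Lambda_0+1)$ at depth at least $L_0$. With $\Lambda_l=2^l\Lambda_0$, we claim that
\begin{equation*}
\Psi\le\frac{\epsilon}{2\Lambda_l+1}\quad\text{at depth at least }L_0+2\Lambda_l.
\end{equation*}
This holds for $l=0$. If it holds for $l$, then Lemma~\ref{lem:decay} applies with $\Lambda=\Lambda_l$ at every point of depth at least $L_0+4\Lambda_l$, and gives the claim for $l+1$. Hence, at a point $x_0$ of large depth $d$, Lemma~\ref{lem:decay} applies with some $\Lambda\geq(d-L_0)/8$, and~(\ref{lowermu}) holds with $k\geq d^{1/(1-s)}/K$.

Suppose that the support of $\mu$ meets $[-1,1]$ in finitely many points $y_1,\dots,y_n$, and let
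\begin{equation*}
w(x)=\varphi(x)\prod_{l=1}^n\sin^2\pi(x-y_l)=\varphi(x)\sum_{|j|\le n}\tau_je^{2\pi ijx}.
\end{equation*}
Then $\int w\,d\mu=0$ and $\int w\,dx=\tau_0>0$. The product is non-negative, so $|\tau_j|\le\tau_0$. By the subadditivity of $|\xi|^\alpha$, $\|Dw\|_2\le(2n+1)\tau_0e^{(2\pi n)^\alpha}\|D\varphi\|_2$. Inequality~(\ref{lowermu}) now reads
\begin{equation*}
e^{k/2}\le K(2n+1)e^{(2\pi n)^\alpha}.
\end{equation*}
For large $d$ this gives $n\geq k^{1/\alpha}/K\geq d^\kappa$. Summing over disjoint intervals in $[-A/2,A/2]$ gives at least $A^{1+\kappa}/K$ support points for large $A$, which proves the last assertion.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:cauchy}}
\label{sec:cauchy}

We rescale so that $\eta=1/2$ and the amplitude is $a=A/(2\eta)$. The noise PDF is now $p(y)=\frac1{2\pi}(y^2+\frac14)^{-1}$, and its entropy is $\ln2\pi$. Let $q$ be the optimal output PDF and let
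\begin{equation*}
\II(x)=-\int p(y-x)\ln\big(2\pi q(y)\big)\,dy.
\end{equation*}
Condition~(\ref{kkt}) says that $\II\le C$ on $[-a,a]$, with equality on the support of $X^*$. Since $q$ is comparable to $(1+y^2)^{-1}$, the function $\II$ is holomorphic on the strip $|\Im z|<1/2$. By Jensen's inequality,
\begin{equation}
\label{jensen}
e^{-\II(x)}\le2\pi(p*q)(x)=\E\left[\frac2{1+(x-X^*)^2}\right].
\end{equation}
Thus $\II$ is not constant, and the support is a finite set $\{x_1,\dots,x_n\}$. Formula~(\ref{count}) is an immediate consequence of the next two lemmas.

\begin{lemma}
\label{lem:poly}
For every $a>0$, the points $\pm a$ are mass points, and there is a number $b=b(a)\geq0$ such that, as rational functions of $x$,
\begin{equation}
\label{identity}
\left(1-e^{C-\II(x)}\right)\prod_{k=1}^n\left(1+\frac1{(x-x_k)^2}\right)=\frac{x^2+b}{x^2-a^2}.
\end{equation}
Moreover, $n=a^2+e^C+b$.
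\end{lemma}

\begin{lemma}
\label{lem:b}
For every $a>0$, $b(a)<1$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:poly}]
The function $2\pi q$ is a convex combination of the functions $|y-x_k+i/2|^{-2}$. Over a common denominator, its numerator is a monic polynomial of degree $2n-2$ that is positive on $\Reals$. Hence
\begin{equation*}
2\pi q(y)=\frac{\prod_{j=1}^{n-1}|y-\zeta_j|^2}{\prod_{k=1}^n|y-x_k+i/2|^2},\qquad \Im\zeta_j<0.
\end{equation*}
For $\Im\zeta<0$, Poisson's formula gives $\int p(y-x)\ln|y-\zeta|^2dy=\ln|x+i/2-\zeta|^2$. This is the integral behind the known closed form of the divergence between two Cauchy laws, see~\cite{verdu}. Applying it to each factor, we get
\begin{equation*}
e^{-\II(x)}=\frac{S(x)}{\prod_{k=1}^n\big((x-x_k)^2+1\big)},\qquad S(x)=\prod_{j=1}^{n-1}|x+i/2-\zeta_j|^2.
\end{equation*}
Consider the polynomials
\begin{equation*}
P(x)=\prod_{k=1}^n\big((x-x_k)^2+1\big)-e^CS(x),\qquad Q(x)=\prod_{k=1}^n(x-x_k).
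\end{equation*}
The polynomial $P$ is monic of degree $2n$, and it is even by symmetry. The optimality condition says that $P\le0$ on $[-a,a]$ and $P(x_k)=0$. Each mass point in $(-a,a)$ is therefore at least a double zero of $P$.

If $\pm a$ were not mass points, we would have $P=Q^2$, contradicting $P\le0$ on $[-a,a]$. So they are mass points, and $P$ is divisible by the even polynomial $Q^2/(x^2-a^2)$, whose degree is $2n-2$. The quotient is of the form $x^2+b$. The sign of $P$ on $(-a,a)$ forces $b\geq0$. Dividing by $Q^2$ gives~(\ref{identity}).

As $x\to\infty$, $e^{-\II(x)}=x^{-2}+O(x^{-3})$. The two sides of~(\ref{identity}) are then
\begin{equation*}
1+\frac{n-e^C}{x^2}+O(x^{-3})\qquad\text{and}\qquad 1+\frac{a^2+b}{x^2}+O(x^{-3}),
\end{equation*}
which gives $n=a^2+e^C+b$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:b}]
We let $a$ vary in $[0,\infty)$. For inputs supported in a fixed compact set, the output PDF is uniformly comparable to $(1+y^2)^{-1}$, so the output entropy is weakly continuous. Dilating inputs then shows that $C(a)$ is continuous, and by uniqueness the optimal law is weakly continuous in $a$. It follows that $n(a)$ is lower semicontinuous, and that $\II-C$ depends continuously on $a$, locally uniformly on the strip. It also follows that
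\begin{equation*}
F(a)=a^2+e^{C(a)}
\end{equation*}
is continuous and strictly increasing, with $F(0)=1$.

Let $Z(a)$ be the number of real zeros of $\II-C$, counted with multiplicity. These are the real zeros of $P$, and they lie in $[-a,a]$. By Lemma~\ref{lem:poly}, $Z=2n-2$ if $b>0$, and $Z=2n$ if $b=0$. At $a=0$ we have $n=1$ and $\II(x)=\ln(1+x^2)$, so this count and the relation $n=F+b$ remain true with $b(0)=0$. By Hurwitz's theorem, $Z$ is upper semicontinuous. Hence, for all $a$ close enough to a given $a'\geq0$,
\begin{equation}
\label{semi}
n(a)=n(a')\ \text{ if }b(a')>0,\qquad n(a)\le n(a')+1\ \text{ if }b(a')=0.
\end{equation}

Now fix $a$ with $b(a)>0$. Let $a'$ be the infimum of the numbers $t\in[0,a]$ such that $n$ is constant on $[t,a]$. By~(\ref{semi}), $a'<a$. If $b(a')$ were positive, then $a'$ would be positive and $n$ would be constant near $a'$, contradicting the definition of $a'$. So $b(a')=0$, and~(\ref{semi}) gives
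\begin{equation*}
n(a)\le n(a')+1=F(a')+1<F(a)+1.
\end{equation*}
This is the inequality $b(a)<1$.
\end{IEEEproof}

It remains to prove the two further assertions of Theorem~\ref{th:cauchy}. Define $a_j$ by $F(a_j)=j$, so that $a_1=0$. By~(\ref{count}), $n=j$ exactly on $(a_{j-1},a_j]$, and $b(a_j)=0$. Let $j\geq2$ and let $a$ decrease to $a_j$. The function $\II-C$ then has $2j$ real zeros, and so does its limit, whose zeros are those of $x^2Q^2/(x^2-a_j^2)$. By Hurwitz's theorem, the $j+1$ mass points converge to the $j$ mass points at $a_j$ together with one more copy of $0$. By symmetry, $0$ is already a mass point exactly when $j$ is odd. This proves the first assertion.

Next, the capacity is at most the largest divergence from $p(\cdot-x)$, $|x|\le a$, to any fixed PDF. Taking the PDF proportional to $\max_{|x|\le a}p(y-x)$ gives
\begin{equation*}
e^C\le\int\max_{|x|\le a}p(y-x)\,dy=1+\frac{4a}{\pi},
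\end{equation*}
and so $n=a^2+O(a)$. Let $\lambda$ be a weak limit point of $\frac1n\sum_k\delta_{x_k/a}$ as $a\to\infty$, and put $x=az$ in~(\ref{identity}), with $z>1$ fixed. By~(\ref{jensen}), $e^{C-\II(az)}=O(1/a)$. Taking logarithms and passing to the limit, we obtain
\begin{equation*}
\int\frac{d\lambda(t)}{(z-t)^2}=\ln\frac{z^2}{z^2-1}=\int_{-1}^1\frac{1-|t|}{(z-t)^2}\,dt.
\end{equation*}
Expanding in powers of $1/z$ shows that $\lambda$ has the moments of the triangular law. This proves the second assertion.\hfill$\blacksquare$

As an illustration, for the binary input $\pm a$ we have $S(x)=x^2+(1+\tau)^2/4$, where $\tau=\sqrt{1+4a^2}$. While this input is optimal, $e^C=e^{\II(a)}=2\tau/(1+\tau)$. The equation $F(a_2)=2$ becomes $\tau^3+\tau^2-\tau-9=0$. Binary signaling is therefore optimal for the Cauchy channel exactly when $A/\eta\le2a_2\approx1.652$.

\begin{thebibliography}{99}

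\bibitem{support}
J.~Fahs and I.~Abou-Faycal, ``On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018; arXiv:1602.00878.

\bibitem{source}
J.~Fahs and I.~Abou-Faycal, ``Sufficient conditions for existence of $J_\alpha(X+\sqrt[\alpha]{\eta}N)$,'' arXiv:1604.02058, 2016.

\bibitem{smith}
J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Information and Control}, vol.~18, pp.~203--219, 1971.

\bibitem{tcham}
A.~Tchamkerten, ``On the discreteness of capacity-achieving distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, pp.~2773--2778, 2004.

\bibitem{cauchylog}
J.~Fahs and I.~Abou-Faycal, ``A Cauchy input achieves the capacity of a Cauchy channel under a logarithmic constraint,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, Honolulu, HI, 2014.

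\bibitem{dytso}
A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' arXiv:1901.03264, 2019.

\bibitem{abbott}
M.~C. Abbott and B.~B. Machta, ``A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit,'' \emph{J. Stat. Phys.}, 2019; arXiv:1710.09351.

\bibitem{firdaus}
I.~M.~T.~H. Firdaus, L.~Barletta, and A.~Dytso, ``An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel,'' arXiv:2612.01667, 2026.

\bibitem{heat}
``Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow,'' arXiv:2612.10235, 2026.

\bibitem{transitions}
``Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel,'' arXiv:2612.08808, 2026.

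\bibitem{evolution}
L.~Barletta and A.~Dytso, ``On the evolution of the capacity-achieving input support for the amplitude-constrained AWGN channel,'' arXiv:2609.10039, 2026.

\bibitem{pang}
S.~Pang and W.~Zhang, ``Information rates of channels with additive white Cauchy noise,'' arXiv:2411.11385, 2024.

\bibitem{ads}
S.~N. Antontsev, J.~I. D\'iaz, and S.~Shmarev, \emph{Energy Methods for Free Boundary Problems}. Birkh\"auser, 2002.

\bibitem{feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971.

\bibitem{hormander}
L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd~ed. Springer, 1990.

\bibitem{verdu}
S.~Verd\'u, ``The Cauchy distribution in information theory,'' \emph{Entropy}, vol.~25, no.~2, art.~346, 2023.

\end{thebibliography}

\end{document}
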